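\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\OO}{\operatorname{O}}
\newcommand{\oo}{\operatorname{o}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bA}{{\boldsymbol{A}}}
\newcommand{\bd}{{\boldsymbol{d}}}
\newcommand{\bS}{{\boldsymbol{S}}}
\newcommand{\bu}{{\boldsymbol{u}}}
\newcommand{\bz}{{\boldsymbol{z}}}
\newcommand{\btheta}{{\boldsymbol{\theta}}}
\newcommand{\bzero}{{\boldsymbol{0}}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\tb}{\widetilde{b}}
\newcommand{\tbeta}{\widetilde{\beta}}
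\newcommand{\obeta}{\overline{\beta}}
\newcommand{\htb}{\widehat{\tb}}
\newcommand{\htbeta}{\widehat{\tbeta}}
\newcommand{\hobeta}{\widehat{\obeta}}
\newcommand{\hvarrho}{\widehat{\varrho}}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Least squares estimation for critical continuous state\\[2mm]
branching processes with immigration:\\[2mm]
a finite-dimensional proof}
\end{center}
\begin{center}
Claude\\
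Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of the limit theorem of Barczy, K\"ormendi and Pap for conditional least squares estimators of a discretely observed critical continuous state branching process with immigration. No functional limit theorem is used, and second moments suffice in place of eighth moments.
\end{abstract}

\section{Introduction}

A continuous state and continuous time branching process with immigration (CBI process) having finite mean can be realized as the solution of
\[
 X_t = X_0 + \tb \int_0^t X_s \, \dd s + \int_0^t \sqrt{2cX_s} \, \dd W_s
   + \int_0^t\!\int_0^\infty\!\int_0^{X_{s-}} z \, \widetilde N(\dd s, \dd z, \dd u) + J_t ,
 \qquad t \geq 0 ,
\]
see Dawson and Li \cite{DawLi}. The three independent sources of noise are a Wiener process $W$, a compensated Poisson random measure $\widetilde N$ with intensity $\dd s \, \mu(\dd z) \, \dd u$, and a subordinator $J$ with drift $\beta$ and L\'evy measure $\nu$. We consider the conditional least squares (CLS) estimator of $\tb$ and $\tbeta = \EE(J_1)$ computed from $X_1, \ldots, X_n$, in the critical case $\tb = 0$.

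For critical Galton--Watson processes with immigration, the corresponding theory is due to Wei and Winnicki \cite{WW1,WW2}. It rests on their functional limit theorem \cite[Theorem 2.1]{WW1}, which they proved under second moments by means of generators; Barczy et al.\ \cite{BarBezPap} gave a martingale proof of it. Huang et al.\ \cite{HuaMaZhu} obtained the functional limit theorem for CBI processes and studied weighted CLS estimators.

Barczy, K\"ormendi and Pap \cite[Theorem 3.1]{BarKorPap} found the joint limit law of the CLS estimators of $\tb$ and $\tbeta$ under eighth moment conditions, together with a normal limit at faster rates for pure immigration processes. They apply a diffusion approximation theorem of Isp\'any and Pap \cite{IspPap} to two different two-dimensional martingales, and verify its hypotheses with the help of bounds for moments up to order eight. Recently, Anne et al.\ \cite[Theorem 3]{AnnLuYuZho} obtained the non-normal limit for the linear least squares estimator of nearly critical affine Markov chains, assuming a non-zero branching variance and moments of some order $p > 2$. They also pass through a functional limit theorem.

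Here we prove both parts of the theorem of \cite{BarKorPap}, assuming second moments only, see Theorem \ref{main}. The point is that the sums in the normal equations hardly change if all but $m$ evenly spaced observations are discarded: after scaling, the error is at most of order $m^{-1/3}$, \emph{uniformly in the sample size} (Lemma \ref{grid}). So we only need the joint limit law of $m$ observations for fixed $m$. This law, and the two conditional moments used in Lemma \ref{grid}, can be read off from a single inequality for the Laplace exponent (Lemma \ref{sandwich}). Thus the Skorokhod space, tightness of processes, martingale limit theorems, weak convergence theorems for stochastic integrals and higher moment estimates all drop out. Besides basic facts on convergence of random vectors, we use only the transition law of the limiting diffusion, Doob's maximal inequality, the approximation of an It\^o integral by Riemann sums and, for pure immigration, Lindeberg's theorem for independent summands.

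The individual devices are classical. Finite-dimensional limits of branching processes with immigration were derived from Laplace transforms by Kawazu and Watanabe \cite{KawWat}. Taking the reciprocal of the Laplace exponent is the usual route to the theorems of Kolmogorov and Yaglom, see Athreya and Ney \cite[Section I.9]{AthNey}. Replacing an integrand by a step function is the standard method behind convergence theorems for stochastic integrals, such as those of Chan and Wei \cite[Theorem 2.4]{ChaWei} and Kurtz and Protter \cite{KurPro}, where functional convergence is a hypothesis. For Lebesgue integrals, finite-dimensional convergence and a moment condition are known to suffice, see Cremers and Kadelka \cite{CreKad}. Our contribution is to combine these ideas into a direct proof; none of the limit theorems of these papers is used.

\section{CBI processes}

We write $\NN := \{1, 2, \ldots\}$, $\RR_+ := [0, \infty)$ and $x \land y := \min\{x, y\}$, and $\|\cdot\|$ is the Euclidean norm. The arrows $\distr$ and $\stoch$ stand for convergence of random vectors in distribution and in probability, and $\xi_n = \OO_{\PP}(a_n)$ means that $\xi_n / a_n$ is bounded in probability.

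\begin{Def}\label{Def_CBI}
Let $c, \beta \in \RR_+$ and $b \in \RR$, and let $\nu$, $\mu$ be Borel measures on $(0, \infty)$ that integrate $1 \land z$ and $z \land z^2$, respectively. For $\lambda \in \RR_+$ put
\begin{align*}
 \varphi(\lambda) &:= c\lambda^2 - b\lambda
   + \int_0^\infty \bigl(\ee^{-\lambda z} - 1 + \lambda(1 \land z)\bigr) \, \mu(\dd z) , \\
 \psi(\lambda) &:= \beta\lambda + \int_0^\infty (1 - \ee^{-\lambda z}) \, \nu(\dd z) ,
\end{align*}
and let $v(\cdot, \lambda) : \RR_+ \to \RR_+$ solve $\partial_t v(t, \lambda) = -\varphi(v(t, \lambda))$, $v(0, \lambda) = \lambda$. A CBI process with parameters $(c, \beta, b, \nu, \mu)$ is an $\RR_+$-valued Markov process $(X_t)_{t\in\RR_+}$ whose transition law is given by
\begin{equation}\label{Laplace}
 \EE(\ee^{-\lambda X_{s+t}} \mid X_s = x)
 = \exp\Bigl\{ -x v(t, \lambda) - \int_0^t \psi(v(u, \lambda)) \, \dd u \Bigr\} ,
 \qquad s, t, x, \lambda \in \RR_+ .
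\end{equation}
\end{Def}

For the existence and uniqueness of $v$ and of the transition law, see Li \cite[Chapter 3]{Li}. We work with \eqref{Laplace} only, and never with the stochastic equation of the introduction. Throughout the paper we assume
\begin{equation}\label{moments}
 \int_1^\infty z^2 \, \nu(\dd z) < \infty , \qquad \int_1^\infty z^2 \, \mu(\dd z) < \infty ,
\end{equation}
so that the constants
\begin{align*}
 \tb &:= b + \int_1^\infty (z - 1) \, \mu(\dd z) , &
 \tbeta &:= \beta + \int_0^\infty z \, \nu(\dd z) , \\
 C &:= 2c + \int_0^\infty z^2 \, \mu(\dd z) , &
 \sigma^2 &:= \int_0^\infty z^2 \, \nu(\dd z)
\end{align*}
are finite. Our other standing assumptions are
\begin{equation}\label{standing}
 X_0 = 0 , \qquad \tb = 0 , \qquad \tbeta > 0 .
\end{equation}
The last one means that $\beta \ne 0$ or $\nu \ne 0$.

For $z \in \RR_+$ and $\lambda \downarrow 0$ we have
\begin{equation}\label{monotone}
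 \frac{1 - \ee^{-\lambda z}}{\lambda} = \int_0^z \ee^{-\lambda u} \, \dd u \uparrow z , \qquad
 \frac{\ee^{-\lambda z} - 1 + \lambda z}{\lambda^2}
 = \int_0^z (z - u) \ee^{-\lambda u} \, \dd u \uparrow \frac{z^2}{2} .
\end{equation}
Since $\tb = 0$, we can write $\varphi(\lambda) = c\lambda^2 + \int_0^\infty (\ee^{-\lambda z} - 1 + \lambda z) \, \mu(\dd z)$. Hence $0 \leq \psi(\lambda) \leq \tbeta\lambda$ and, by monotone convergence,
\begin{equation}\label{expansion}
 0 \leq \frac{\varphi(\lambda)}{\lambda^2} \uparrow \frac{C}{2} , \qquad
 \psi(\lambda) = \tbeta\lambda - \frac{\sigma^2}{2}\lambda^2 + \oo(\lambda^2)
 \qquad \text{as $\lambda \downarrow 0$.}
\end{equation}

\begin{Lem}\label{sandwich}
For all $\lambda > 0$ and $t \in \RR_+$ we have $0 < v(t, \lambda) \leq \lambda$ and
\[
 \frac{1}{\lambda} + \frac{\varphi(\lambda)}{\lambda^2} \, t
 \leq \frac{1}{v(t, \lambda)} \leq \frac{1}{\lambda} + \frac{C}{2} \, t .
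\]
\end{Lem}

\noindent\textbf{Proof.}
From $\varphi \geq 0$ we get $v \leq \lambda$. Then $\partial_t v \geq -Cv^2/2 \geq -C\lambda v/2$, so $v \geq \lambda \ee^{-C\lambda t/2} > 0$. By \eqref{expansion}, the derivative $\partial_t(1/v) = \varphi(v)/v^2$ lies between $\varphi(\lambda)/\lambda^2$ and $C/2$, and it remains to integrate.
\proofend

\medskip

Let $(\cW_t)_{t\in\RR_+}$ be a standard Wiener process, and consider the equation
\begin{equation}\label{SDE_Y}
 \dd\cY_t = \tbeta \, \dd t + \sqrt{C \max\{\cY_t, 0\}} \, \dd\cW_t , \qquad \cY_0 = 0 .
\end{equation}
Its pathwise unique strong solution is a continuous $\RR_+$-valued Markov process satisfying
\begin{equation}\label{Laplace_Y}
 \EE(\ee^{-\lambda \cY_{s+t}} \mid \cY_s = x)
 = \exp\Bigl\{ -x w(t, \lambda) - \tbeta \int_0^t w(u, \lambda) \, \dd u \Bigr\} , \qquad
 w(t, \lambda) := \frac{\lambda}{1 + C\lambda t/2} .
\end{equation}
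For $C > 0$ this is the classical formula for a rescaled squared Bessel process, see Ikeda and Watanabe \cite[Chapter IV, Example 8.2]{IkeWat} or Revuz and Yor \cite[Section XI.1]{RevYor}. For $C = 0$ it is obvious, since then $\cY_t = \tbeta t$. We denote the continuous local martingale $\cY_t - \tbeta t$ by $\cM_t$.

\begin{Pro}\label{fdd}
If $0 = t_0 < t_1 < \cdots < t_m$, then $(n^{-1} X_{\lfloor nt_j \rfloor})_{j=0}^m \distr (\cY_{t_j})_{j=0}^m$ as $n \to \infty$.
\end{Pro}

\noindent\textbf{Proof.}
Suppose that $\lambda_n \to \lambda$ in $(0, \infty)$ and $\tau_n \to \tau$ in $\RR_+$. Lemma \ref{sandwich} and \eqref{expansion} give
\begin{gather}
 n v(n\tau_n, \lambda_n/n) \to w(\tau, \lambda) , \label{v_limit} \\
 \int_0^{n\tau_n} \psi(v(u, \lambda_n/n)) \, \dd u
 = \int_0^{\tau_n} n\psi(v(ns, \lambda_n/n)) \, \dd s
 \to \tbeta \int_0^\tau w(s, \lambda) \, \dd s . \label{psi_limit}
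\end{gather}
Here \eqref{psi_limit} follows from \eqref{v_limit} by dominated convergence, as $0 \leq n\psi(v(ns, \lambda_n/n)) \leq \tbeta\lambda_n$.

By the continuity theorem for Laplace transforms, it is enough to show that
\[
 \EE \exp\Bigl\{ -\sum_{j=0}^m \lambda_{n,j} \, n^{-1} X_{\lfloor nt_j \rfloor} \Bigr\}
 \to \EE \exp\Bigl\{ -\sum_{j=0}^m \lambda_j \cY_{t_j} \Bigr\}
\]
whenever $\lambda_{n,j} \to \lambda_j$ in $(0, \infty)$ for each $j$. We use induction on $m$. For $m = 0$ both sides equal $1$. For $m \geq 1$, put $\tau_n := (\lfloor nt_m \rfloor - \lfloor nt_{m-1} \rfloor)/n$, and condition the left-hand side on the past up to time $\lfloor nt_{m-1} \rfloor$. By \eqref{Laplace}, this deletes the $m$th term, adds $n v(n\tau_n, \lambda_{n,m}/n)$ to $\lambda_{n,m-1}$, and produces the factor $\exp\{-\int_0^{n\tau_n} \psi(v(u, \lambda_{n,m}/n)) \, \dd u\}$. By \eqref{v_limit} and \eqref{psi_limit}, the new coefficient and the factor converge to those which \eqref{Laplace_Y} produces when the right-hand side is conditioned on the past up to time $t_{m-1}$. The induction hypothesis now gives the claim.
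\proofend

\section{Main results}

The CLS estimator $(\htb_n, \htbeta_n)$ of $(\tb, \tbeta)$ is the minimizer of
\[
 \RR^2 \ni (x, y) \mapsto
 \sum_{k=1}^n \Bigl( X_k - \ee^x X_{k-1} - y \int_0^1 \ee^{xs} \, \dd s \Bigr)^2 ,
\]
see \cite[Section 3]{BarKorPap}. The substitution $(\varrho, \obeta) = (\ee^x, y \int_0^1 \ee^{xs} \, \dd s)$ maps $\RR^2$ bijectively onto $(0, \infty) \times \RR$, and turns this function into
\begin{equation}\label{squares}
 \sum_{k=1}^n (X_k - \varrho X_{k-1} - \obeta)^2 .
\end{equation}
Thus, whenever \eqref{squares} has a unique minimizer $(\hvarrho_n, \hobeta_n)$ over $\RR^2$ and $\hvarrho_n > 0$, the CLS estimator exists, is unique, and is given by
\begin{equation}\label{CLSE}
 \htb_n = \log \hvarrho_n , \qquad
 \htbeta_n = \frac{\hobeta_n}{\int_0^1 (\hvarrho_n)^s \, \dd s} .
\end{equation}
In limit statements, a quantity defined only on events of probability tending to $1$ may be given any value outside these events.

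\begin{Thm}\label{main}
Consider a CBI process with parameters $(c, \beta, b, \nu, \mu)$ satisfying \eqref{moments} and \eqref{standing}. With probability tending to $1$, the estimator $(\htb_n, \htbeta_n)$ exists and is unique. As $n \to \infty$,
\begin{equation}\label{limit1}
 \begin{bmatrix} n(\htb_n - \tb) \\ \htbeta_n - \tbeta \end{bmatrix}
 \distr
 \frac{1}{\int_0^1 \cY_t^2 \, \dd t - \bigl(\int_0^1 \cY_t \, \dd t\bigr)^2}
 \begin{bmatrix}
  \int_0^1 \cY_t \, \dd\cM_t - \cM_1 \int_0^1 \cY_t \, \dd t \\[1mm]
  \cM_1 \int_0^1 \cY_t^2 \, \dd t - \int_0^1 \cY_t \, \dd t \int_0^1 \cY_t \, \dd\cM_t
 \end{bmatrix} ,
\end{equation}
where $\cY$ solves \eqref{SDE_Y} and $\cM_t = \cY_t - \tbeta t$. In the pure immigration case $c = 0$, $\mu = 0$, we also have
\begin{equation}\label{limit2}
 \begin{bmatrix} n^{3/2}(\htb_n - \tb) \\ n^{1/2}(\htbeta_n - \tbeta) \end{bmatrix}
 \distr
 \cN_2\left( \bzero, \int_0^\infty z^2 \, \nu(\dd z)
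  \begin{bmatrix} \frac13 \tbeta^2 & \frac12 \tbeta \\[1mm] \frac12 \tbeta & 1 \end{bmatrix}^{-1} \right) .
\end{equation}
\end{Thm}

\begin{Rem}
Theorem 3.1 of \cite{BarKorPap} is this statement under the stronger hypothesis that \eqref{moments} holds with $z^8$ in place of $z^2$. The degenerate cases $C = 0$ in \eqref{limit1} and $\nu = 0$ in \eqref{limit2} are included, and the limit is then $\bzero$.
\proofend
\end{Rem}

For $k, n \in \NN$, put $M_k := X_k - X_{k-1} - \tbeta$ and $\bz_{n,k} := (n^{-1} X_{k-1}, 1)^\top$. The coefficients of the scaled normal equations and their prospective limits are
\begin{align*}
 \bA_n &:= \frac1n \sum_{k=1}^n \bz_{n,k} \bz_{n,k}^\top , &
 \bd_n &:= \frac1n \sum_{k=1}^n \bz_{n,k} M_k , \\
 \bA &:= \begin{bmatrix} \int_0^1 \cY_t^2 \, \dd t & \int_0^1 \cY_t \, \dd t \\[1mm]
                         \int_0^1 \cY_t \, \dd t & 1 \end{bmatrix} , &
 \bd &:= \begin{bmatrix} \int_0^1 \cY_t \, \dd\cM_t \\[1mm] \cM_1 \end{bmatrix} .
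\end{align*}
If $C = 0$, that is, if $c = 0$ and $\mu = 0$, then $\cY_t = \tbeta t$, so $\bA$ is the non-random matrix inverted in \eqref{limit2}. We deduce Theorem \ref{main} from the next two results, which are proved in Sections \ref{section_general} and \ref{section_pure}.

\begin{Thm}\label{main_Ad}
We have $(\bA_n, \bd_n) \distr (\bA, \bd)$ as $n \to \infty$.
\end{Thm}

\begin{Thm}\label{main1_Ad}
If $C = 0$, then $n^{1/2} \bd_n \distr \cN_2(\bzero, \sigma^2 \bA)$ as $n \to \infty$.
\end{Thm}

\noindent\textbf{Proof of Theorem \ref{main}.}
If $\det \bA = \int_0^1 (\cY_t - \int_0^1 \cY_s \, \dd s)^2 \, \dd t$ vanishes, then $\cY$ is constant on $[0, 1]$, so $\cY_1 = \cY_0 = 0$. But \eqref{Laplace_Y} gives
\[
 \PP(\cY_1 = 0) \leq \EE(\ee^{-\lambda \cY_1})
 = \exp\Bigl\{ -\tbeta \int_0^1 \frac{\dd u}{1/\lambda + Cu/2} \Bigr\} \to 0
 \qquad \text{as $\lambda \to \infty$.}
\]
Hence $\det \bA > 0$ almost surely, and $\PP(\det \bA_n > 0) \to 1$ by Theorem \ref{main_Ad} and the portmanteau theorem.

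In the variable $\btheta = (n(\varrho - 1), \obeta - \tbeta)^\top$, the sum \eqref{squares} equals $\sum_{k=1}^n (M_k - \bz_{n,k}^\top \btheta)^2$. So on $\{\det \bA_n > 0\}$ it has a unique minimizer, and
\begin{equation}\label{theta}
 \btheta_n := \begin{bmatrix} n(\hvarrho_n - 1) \\ \hobeta_n - \tbeta \end{bmatrix}
 = \bA_n^{-1} \bd_n \distr \bA^{-1} \bd
\end{equation}
by Theorem \ref{main_Ad} and the continuous mapping theorem. The vector $\bA^{-1}\bd$ is the right-hand side of \eqref{limit1}. If $C = 0$, then $\bA_n \stoch \bA$, so Theorem \ref{main1_Ad} and Slutsky's lemma give
\begin{equation}\label{theta1}
 n^{1/2} \btheta_n = \bA_n^{-1} \, n^{1/2} \bd_n \distr \cN_2(\bzero, \sigma^2 \bA^{-1}) ,
\end{equation}
which is the law in \eqref{limit2}.

By \eqref{theta}, $\hvarrho_n = 1 + \OO_{\PP}(n^{-1})$. In particular, with probability tending to $1$ we have $\hvarrho_n > 0$, and the CLS estimator exists and is given by \eqref{CLSE}. For $\varrho > 0$, the integral $\int_0^1 \varrho^s \, \dd s$ lies between $1$ and $\varrho$, and its product with $\log \varrho$ is $\varrho - 1$. Therefore $\kappa_n := 1 / \int_0^1 (\hvarrho_n)^s \, \dd s = 1 + \OO_{\PP}(n^{-1})$, and
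\[
 \begin{bmatrix} n(\htb_n - \tb) \\ \htbeta_n - \tbeta \end{bmatrix}
 = \kappa_n \btheta_n + (\kappa_n - 1) \begin{bmatrix} 0 \\ \tbeta \end{bmatrix}
 = \btheta_n + \OO_{\PP}(n^{-1}) .
\]
The remainder is negligible even after multiplication by $n^{1/2}$, so \eqref{limit1} and \eqref{limit2} follow from \eqref{theta} and \eqref{theta1}.
\proofend

\section{Proof of Theorem \ref{main_Ad}}
\label{section_general}

Listing the random entries of $(\bA_n, \bd_n)$, we have to prove that
\[
 \bS_n := \sum_{k=1}^n
 \begin{bmatrix} n^{-2} X_{k-1} \\ n^{-3} X_{k-1}^2 \\ n^{-1} M_k \\ n^{-2} X_{k-1} M_k \end{bmatrix}
 \distr
 \begin{bmatrix} \int_0^1 \cY_t \, \dd t \\[1mm] \int_0^1 \cY_t^2 \, \dd t \\ \cM_1 \\ \int_0^1 \cY_t \, \dd\cM_t \end{bmatrix}
 =: \bS .
\]
For integers $1 \leq m \leq n$, introduce the grid $k_j := \lfloor nj/m \rfloor$, $0 \leq j \leq m$, and put $U_k := X_{k_{j-1}}$ for $k_{j-1} < k \leq k_j$. Thus $U_k$ is the last observation on the grid before time $k$. Replace $X_{k-1}$ by $U_k$ in $\bS_n$, leaving $M_k$ unchanged. The sum of the $M_k$ telescopes between grid points, so with $y_j := n^{-1} X_{k_j}$ and $\delta_j := (k_j - k_{j-1})/n$ we obtain
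\begin{equation}\label{Snm}
 \bS_{n,m} := \sum_{k=1}^n
 \begin{bmatrix} n^{-2} U_k \\ n^{-3} U_k^2 \\ n^{-1} M_k \\ n^{-2} U_k M_k \end{bmatrix}
 = \sum_{j=1}^m
 \begin{bmatrix} y_{j-1} \delta_j \\ y_{j-1}^2 \delta_j \\ y_j - y_{j-1} - \tbeta\delta_j \\
                 y_{j-1} (y_j - y_{j-1} - \tbeta\delta_j) \end{bmatrix} .
\end{equation}

\begin{Lem}\label{grid}
Let $V_0 := \sigma^2 + \tbeta C/2$ and $K := 1 + \tbeta^2 + C\tbeta + C + V_0$. Then
\[
 \EE\bigl( 1 \land \|\bS_n - \bS_{n,m}\| \bigr) \leq 5K m^{-1/3} , \qquad 1 \leq m \leq n .
\]
\end{Lem}

\noindent\textbf{Proof.}
Let $\cF_k := \sigma(X_0, \ldots, X_k)$. By Lemma \ref{two_moments} and the Markov property,
\begin{equation}\label{cond}
 \EE(M_k \mid \cF_{k-1}) = 0 , \qquad \EE(M_k^2 \mid \cF_{k-1}) = C X_{k-1} + V_0 .
\end{equation}
Hence $\EE(X_k) = \tbeta k$, the $M_k$ are square integrable and orthogonal, and for $0 \leq i \leq \ell \leq n$,
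\[
 \EE\bigl((X_\ell - X_i)^2\bigr)
 = \tbeta^2 (\ell - i)^2 + \sum_{k=i+1}^\ell \bigl( C\tbeta(k - 1) + V_0 \bigr) \leq K n (\ell - i) .
\]
Put $D_k := X_{k-1} - U_k$, which is $\cF_{k-1}$-measurable. Since $k_j - 1 - k_{j-1} \leq n/m$, the last bound yields
\begin{equation}\label{L2}
 \EE(D_k^2) \leq K n^2 / m , \qquad \EE(X_{k-1}^2) \leq K n^2 , \qquad \EE(U_k^2) \leq K n^2 ,
 \qquad 1 \leq k \leq n .
\end{equation}
The coordinates of $\bS_n - \bS_{n,m}$ are
\[
 n^{-2} \sum_{k=1}^n D_k , \qquad n^{-3} \sum_{k=1}^n D_k (X_{k-1} + U_k) , \qquad 0 , \qquad
 n^{-2} \sum_{k=1}^n D_k M_k .
\]
By \eqref{L2} and the Cauchy--Schwarz inequality, the first two have $L^1$-norms at most $(K/m)^{1/2}$ and $2K m^{-1/2}$. The fourth coincides with
\[
 R := n^{-2} \sum_{k=1}^n D_k \bone_{\{X_{k-1} \leq m^{1/3} n\}} M_k
\]
outside the event $\{\max_{0 \leq k \leq n} X_k > m^{1/3} n\}$. Doob's maximal inequality for the non-negative submartingale $(X_k)$ bounds the probability of this event by $\EE(X_n)/(m^{1/3} n) = \tbeta m^{-1/3}$. The terms of $R$ are martingale differences, so \eqref{cond} and \eqref{L2} give
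\[
 \EE(R^2) \leq n^{-4} \, (C m^{1/3} n + V_0) \sum_{k=1}^n \EE(D_k^2) \leq K^2 m^{-2/3} .
\]
Altogether, using $K \geq \max\{1, \tbeta\}$,
\[
 \EE\bigl( 1 \land \|\bS_n - \bS_{n,m}\| \bigr)
 \leq (K/m)^{1/2} + 2K m^{-1/2} + \tbeta m^{-1/3} + K m^{-1/3} \leq 5K m^{-1/3} ,
\]
as claimed.
\proofend

\medskip

\noindent\textbf{Proof of Theorem \ref{main_Ad}.}
Let $\bS_{\infty,m}$ be the right-hand side of \eqref{Snm} evaluated at $y_j = \cY_{j/m}$ and $\delta_j = 1/m$. That expression is a polynomial in the $y_j$ and $\delta_j$, and $(k_j - k_{j-1})/n \to 1/m$. So, for fixed $m$, Proposition \ref{fdd} gives $\bS_{n,m} \distr \bS_{\infty,m}$ as $n \to \infty$.

The third coordinate of $\bS_{\infty,m}$ is $\cM_1$, and the other three are the left endpoint Riemann sums of the corresponding integrals in $\bS$. For a continuous adapted integrand and a continuous semimartingale integrator, such sums converge in probability to the integral as the mesh tends to zero \cite[Chapter IV, Proposition 2.13]{RevYor}. Thus $\bS_{\infty,m} \stoch \bS$ as $m \to \infty$.

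We finish with the usual approximation argument (cf.\ Billingsley \cite[Theorem 3.2]{Bil}). Let $f : \RR^4 \to [0, 1]$ be Lipschitz with constant $1$. By Lemma \ref{grid}, for every $m \in \NN$,
\[
 \limsup_{n\to\infty} |\EE f(\bS_n) - \EE f(\bS)|
 \leq 5K m^{-1/3} + |\EE f(\bS_{\infty,m}) - \EE f(\bS)| .
\]
The right-hand side tends to $0$ as $m \to \infty$. Such functions $f$ determine convergence in distribution, so $\bS_n \distr \bS$.
\proofend

\section{Proof of Theorem \ref{main1_Ad}}
\label{section_pure}

If $C = 0$, then $\varphi = 0$ and $v(t, \lambda) = \lambda$. By \eqref{Laplace}, the conditional law of $X_k$ given $X_{k-1} = x$ is the law of $x + X_1$. So the $M_k$ are independent and identically distributed, and by \eqref{cond} they have mean $0$ and variance $V_0 = \sigma^2$. Put $\bu_{n,k} := \EE(\bz_{n,k}) = (\tbeta(k - 1)/n, 1)^\top$. Then
\[
 n^{1/2} \bd_n = n^{-1/2} \sum_{k=1}^n \bu_{n,k} M_k + \begin{bmatrix} r_n \\ 0 \end{bmatrix} , \qquad
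 r_n := n^{-3/2} \sum_{1 \leq i < k \leq n} M_i M_k .
\]
The products $M_i M_k$, $i < k$, are orthogonal, so $\EE(r_n^2) \leq \sigma^4/n \to 0$. The vectors $n^{-1/2} \bu_{n,k} M_k$, $1 \leq k \leq n$, are independent and centered, and their covariance matrices add up to
\[
 \frac{\sigma^2}{n} \sum_{k=1}^n \bu_{n,k} \bu_{n,k}^\top
 \to \sigma^2 \int_0^1 \begin{bmatrix} \tbeta^2 t^2 & \tbeta t \\ \tbeta t & 1 \end{bmatrix} \dd t
 = \sigma^2 \bA .
\]
Since $\|\bu_{n,k}\| \leq L := 1 + \tbeta$, for each $\varepsilon > 0$ we have
\[
 \frac1n \sum_{k=1}^n \EE\bigl( \|\bu_{n,k} M_k\|^2 \bone_{\{\|\bu_{n,k} M_k\| > \varepsilon\sqrt n\}} \bigr)
 \leq L^2 \EE\bigl( M_1^2 \bone_{\{L|M_1| > \varepsilon\sqrt n\}} \bigr) \to 0 .
\]
These are the hypotheses of Lindeberg's theorem for independent random vectors, see van der Vaart \cite[Proposition 2.27]{Vaa}. It gives $n^{-1/2} \sum_{k=1}^n \bu_{n,k} M_k \distr \cN_2(\bzero, \sigma^2 \bA)$, and Slutsky's lemma completes the proof.
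\proofend

\appendix

\vspace*{5mm}

\noindent{\bf\Large Appendix}

\section{On the first two moments of critical CBI processes}

The formulas below are known, see \cite[formula (2.4) and Proposition B.3]{BarKorPap}. We derive them from Lemma \ref{sandwich}.

\begin{Lem}\label{two_moments}
Let $x \in \RR_+$, and let $\xi$ have the conditional law of $X_k$ given $X_{k-1} = x$. Then $\xi$ has mean $x + \tbeta$ and variance $Cx + V_0$, where $V_0 = \sigma^2 + \tbeta C/2$.
\end{Lem}

\noindent\textbf{Proof.}
By Lemma \ref{sandwich} and \eqref{expansion}, uniformly in $t \in [0, 1]$ as $\lambda \downarrow 0$,
\[
 v(t, \lambda) = \lambda - \frac{Ct}{2} \lambda^2 + \oo(\lambda^2) , \qquad
 \psi(v(t, \lambda)) = \tbeta\lambda - \frac{\sigma^2 + \tbeta Ct}{2} \lambda^2 + \oo(\lambda^2) .
\]
Inserting these expansions into \eqref{Laplace}, we get
\begin{align*}
 \EE(\ee^{-\lambda\xi})
 &= \exp\Bigl\{ -(x + \tbeta)\lambda + \frac{Cx + V_0}{2} \lambda^2 + \oo(\lambda^2) \Bigr\} \\
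 &= 1 - (x + \tbeta)\lambda + \frac{(x + \tbeta)^2 + Cx + V_0}{2} \lambda^2 + \oo(\lambda^2) .
\end{align*}
Now take $z = \xi$ in \eqref{monotone} and apply monotone convergence. The first limit gives $\EE(\xi) = x + \tbeta$, and then the second gives $\EE(\xi^2) = (x + \tbeta)^2 + Cx + V_0$.
\proofend

\end{document}
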